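# The minimum uncertainty entropy of many particles measured in a common random basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ particles, each with $N$ levels, be measured in the same Haar random basis. We ask which state minimizes the mean Shannon entropy of the outcomes. For $N\to\infty$ and $n/N\to\alpha<\infty$ we find the minimum up to $o(N)$. To this accuracy it is attained by filling complete Slater determinants and putting the remaining particles either in a product state or in one more determinant. We then prove an exact statement. If $n\le\alpha_0N$ with $\alpha_0<\alpha_c=0.637\ldots$, and $N$ is large enough, the minimizers are precisely the pure product states. The threshold $\alpha_c$ is sharp. Among bosonic states, at any bounded filling and for large enough $N$, the minimizers are precisely the condensates.

---

Even a perfect preparation does not make a quantum measurement predictable, unless the basis is known in advance. Stotland, Pomeransky, Bachmat and Cohen [1] turned this remark into a definition: the information entropy of a state is the Shannon entropy of the outcome, averaged over all bases. For a single system with $N$ levels it equals

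$$S[\rho]=S_0(N)+S_F[\rho],\qquad S_0(N)=\sum_{k=2}^N\frac1k=\ln N-(1-\gamma)+O(1/N),\tag{1}$$

where $\gamma$ is Euler's constant. The first term is the minimum uncertainty entropy. The second is the subentropy [2]. Its subadditivity, conjectured in [1,3], has recently been proved [4].

The first term poses a composition problem of its own. Suppose that one apparatus, in one random setting, measures several particles. For two spins in a pure product state the entropy is $2S_0(2)=1$. In a singlet the outcomes are opposite along every axis, and the entropy is only $\ln2$. So entanglement can remove some of the uncertainty that is unavoidable for each particle separately. We would like to know when this happens, and how much can be removed.

If each particle gets an independent basis, nothing can be removed, by the additivity theorem for entanglement breaking channels [5]. The same is true for a common choice between two bases, but not between three [6]. For a common Haar basis the Maassen–Uffink relation [7] gives the lower bound $\frac n2\ln N$, about half the product value. Bravyi [8] studied the measurement entropy of determinant states. We know of no earlier determination of the minimum over all states in large dimension. In this Letter we find it when the number of particles is at most proportional to the number of levels.

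Let $\rho$ be a state on $(\mathbb C^N)^{\otimes n}$, and let $\mathcal A=(u_1,\dots,u_N)$ be a Haar random basis of $\mathbb C^N$. Measuring every particle in $\mathcal A$ gives outcomes $X=(X_1,\dots,X_n)$. Define

$$S[\rho]=H(X|\mathcal A),\qquad S_0(N,n)=\min_\rho S[\rho].$$

For $n=1$ this is Eq. (1). The entropy is concave, and additive on tensor products. We call $\rho$ *bosonic* if it is supported on the symmetric subspace. The answer involves the functions

$$\varphi(\beta)=\gamma\beta+(1-\beta)\ln(1-\beta),\qquad G(\alpha)=\gamma\lfloor\alpha\rfloor+\max\{0,\varphi(\alpha-\lfloor\alpha\rfloor)\}.\tag{2}$$

On $[0,1]$ the function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi(1)=\gamma$. It has one positive zero, $\alpha_c=0.637\ldots$. Hence $G$ is continuous, and vanishes exactly on $[0,\alpha_c]$.

**Theorem 1.** *If $N\to\infty$ and $n/N\to\alpha<\infty$, then*

$$S_0(N,n)=nS_0(N)-N\,G(\alpha)+o(N).\tag{3}$$

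**Theorem 2.** *(a) Fix $\alpha_0<\alpha_c$. For all sufficiently large $N$, all $n\le\alpha_0N$ and every state $\rho$,*

$$S[\rho]\ge nS_0(N),\tag{4}$$

*with equality if and only if $\rho$ is a pure product state.*

*(b) For bosonic states the same holds with any fixed $\alpha_0<\infty$. Equality then holds only for the condensates $v^{\otimes n}$.*

By Theorem 1, the constant $\alpha_c$ in part (a) cannot be increased.

Part (b) is a statement about boson sampling. Send $n$ photons through a Haar random interferometer with $N$ modes, and count them. The mean entropy of the counts differs from $S[\rho]$ by the mean logarithm of a multinomial coefficient, which by Schur's lemma does not depend on $\rho$. In the range of part (b), the output is therefore least uncertain exactly when all photons enter in one mode. This is a counterpart, for photon counting, of the Lieb–Solovej theorem [9] on the Wehrl entropy.

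The upper bound in Eq. (3) comes from trial states. In a Slater determinant of $m=\beta N$ particles all outcomes are distinct, so

$$S\le\ln\frac{N!}{(N-m)!}=mS_0(N)-N\varphi(\beta)+o(N).$$

Take $\lfloor n/N\rfloor$ complete determinants. For the remaining particles take a determinant or a product state, whichever is better. This gives the right side of Eq. (3).

For the lower bound we first study a single detector. Let $u$ be a Haar random unit vector, and let $T$ be the set of particles found in $u$. We regard $T$ as a point process. Give each tuple $A=(i_1,\dots,i_k)\in\{1,\dots,n\}^k$, $k\ge0$, the weight $\mu(A)=1/(k!N^k)$. A *process* is a symmetric probability density $L$ with respect to $\mu$. Its *correlation function* is $r(A)=\int L(A,B)\,d\mu(B)$. The Poisson process $\mathrm{Poi}(b)$ has $r(A)=\prod_{i\in A}b_i$. We write $\Pi=e^{-n/N}$ for the density of $\mathrm{Poi}(1)$.

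Let $L_u$ be the density of $T$ given $u$, and let $\rho_A$ be the reduced state of the particles in $A$. For a tuple of distinct particles,

$$L_u(A)\le r_u(A)=N^k\langle u^{\otimes k}|\rho_A|u^{\otimes k}\rangle,\qquad \mathbb E\,r_u(A)^m\le(mk)!,\tag{5}$$

because $\mathbb E\,|u\rangle\langle u|^{\otimes k}\le k!/N^k$. On other tuples $L_u$ and $r_u$ vanish. Writing KL for relative entropy, define the *deficit*

$$D(\rho)=\mathbb E\,\mathrm{KL}(L_u\|\Pi)=\frac nN(\ln N+1)-H(T|u).$$

Jensen's inequality and Eq. (5) give $\mathbb E\ln[L_u(T)/(2|T|)!]\le n/N$. Also $\mathbb E|T|^2\le n/N+2(n/N)^2$ and $\ln(2k)!\le Ck^{3/2}$. Thus in every dimension

$$0\le D(\rho)\le C\,\big[n/N+(n/N)^2\big]^{3/4}.\tag{6}$$

Now read the detectors one at a time. Condition on $u_1,\dots,u_a$ and on the sets of particles found in them. The remaining $n_a$ particles are in a state $\rho^{(a)}$ with $N-a$ levels, and the remaining basis is Haar random. The filling $n_a/(N-a)$ has mean $n/N$. For bounded $n/N$ its variance is $O(1/(N-a))$, since a random projector $P$ of rank $d$ satisfies $\mathbb E\,P\otimes P\le d(d+1)/N^2$. The chain rule and Stirling's formula give

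$$S[\rho]=n\ln N-\sum_{a=0}^{N-1}\mathbb E\,D(\rho^{(a)})+O(\ln N).\tag{7}$$

So it suffices to bound the deficit of one detector.

The main step is to classify what one detector can see. Besides Poisson processes we need determinantal ones. Let $F_1,\dots,F_n$ be positive semidefinite matrices of a common size, such that

$$f_i=\operatorname{tr}F_i\le1,\qquad K=\frac1N\sum_iF_i\le1.\tag{8}$$

Let $\beta_j$ and $e_j$ be the eigenvalues and eigenvectors of $K$. For a set $J$ of size $k$, let $e_J$ be the normalized wedge product of the $e_j$, $j\in J$. Put $\Lambda_J(A)=k!\langle e_J|F_{i_1}\otimes\dots\otimes F_{i_k}|e_J\rangle$ on $k$-tuples. Then $\int\Lambda_J\,d\mu=\prod_{j\in J}\beta_j$, so

$$L^F(A)=\sum_{|J|=k}\Lambda_J(A)\prod_{j\notin J}(1-\beta_j)$$

is a process. This is the usual representation of a determinantal process as a mixture [10]. Laplace expansion of $e_J$ gives its correlation function,

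$$r^F(A)=\sum_{|J|=k}\Lambda_J(A)=\sum_{\pi\in S_k}\operatorname{sgn}(\pi)\operatorname{tr}(\pi\,F_{i_1}\otimes\dots\otimes F_{i_k})\le\prod_{i\in A}f_i.\tag{9}$$

The inequality is Hadamard's for matrices of rank one, and follows in general by multilinearity. For $Z=(b,F)$, let $L^Z$ be the superposition of independent processes $\mathrm{Poi}(b)$ and $L^F$. Its correlation function is

$$r^Z(A)=\sum_{B\subset A}r^F(B)\prod_{i\in A\setminus B}b_i.\tag{10}$$

**Proposition 3.** *Consider any sequence of states with $N\to\infty$ and $n/N\to\alpha\in(0,\infty)$. One can define, jointly with $u$, a random pair $Z=(b,F)$ obeying Eq. (8), with the following properties.*

*(i) There is a random variable $z$ that determines $F$. Given $z$, each $b_i$ is $1-f_i$ times a fixed convex combination of unit exponential variables and the constant $1$.*

*(ii) For every $k$, $\ \mathbb E\int_{|A|=k}\big|r_u(A)-\mathbb E[r^Z(A)|u]\big|\,d\mu\to0$.*

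*(iii) For bosonic states, $F=0$.*

The proof is in the appendix. The Poisson part comes from the particles' own polarizations, from the long rows of a Young diagram, and from its bulk. The determinantal part comes from the long columns, and $K\le1$ is the Pauli principle. This division is modelled on Thoma's theorem, in the form given by Vershik and Kerov [11]. Here, however, no symmetry of the state is assumed.

Put $\bar L_u=\mathbb E[L^Z|u]$. Property (ii) implies (see appendix)

$$\mathbb E\|L_u-\bar L_u\|_1\to0,\qquad D(\rho)\le\mathbb E\,\mathrm{KL}(L^Z\|\Pi)-\mathbb E\,\mathrm{KL}(L^Z\|\bar L_u)+o(1).\tag{11}$$

By Eq. (9) and the log-sum inequality,

$$\mathrm{KL}(L^F\|\mathrm{Poi}(f))\le\operatorname{tr}K+\int L^F\ln\frac{L^F}{\sum_J\Lambda_J}\,d\mu\le\sum_j\big[\beta_j+(1-\beta_j)\ln(1-\beta_j)\big].$$

The process $\Pi$ is the superposition of $\mathrm{Poi}(1-f)$ and $\mathrm{Poi}(f)$, and superposition cannot increase relative entropy. Therefore

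$$\mathbb E\,\mathrm{KL}(L^Z\|\Pi)\le\frac1N\sum_i\mathbb E\Big[b_i\ln\frac{b_i}{1-f_i}+(1-\gamma)f_i\Big]+\mathbb E\sum_j\varphi(\beta_j).\tag{12}$$

A unit exponential variable $x$ has $\mathbb E\,x\ln x=1-\gamma$. By (i) and convexity, each term of the first sum is at most $1-\gamma$. In the second sum $0\le\beta_j\le1$ and $\sum_j\beta_j\le n/N$. A convex function on this polytope is maximal at a vertex, so the second sum is at most $G(n/N)$. We conclude that

$$\limsup D(\rho)\le(1-\gamma)\alpha+G(\alpha),\tag{13}$$

where $G$ is omitted for bosonic states. For $\alpha=0$ this follows directly from Eq. (6).

Fix $\eta>0$. For $a\le(1-\eta)N$ the filling of $\rho^{(a)}$ tends to $\alpha$ in probability, uniformly in $a$. By Eq. (6), all the deficits in Eq. (7) are uniformly integrable. So Eq. (13) applies to the first $(1-\eta)N$ terms, and the others contribute $O(\eta N)$. Letting $\eta\to0$ proves Theorem 1.

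For Theorem 2 we need the case of near equality. The subentropy is symmetric and concave in the eigenvalues [1,3]. Hence, whenever $\|\sigma\|\le1-\epsilon$ with $0<\epsilon<\frac12$,

$$S_F[\sigma]\ge\frac{\epsilon^2\ln\epsilon-(1-\epsilon)^2\ln(1-\epsilon)}{1-2\epsilon}.\tag{14}$$

The right side is positive, and equals $\epsilon+o(\epsilon)$ as $\epsilon\to0$.

**Corollary 4.** *Let $N\to\infty$ and $n/N\to\alpha\in(0,\infty)$. Assume that $\alpha<\alpha_c$ or that the states are bosonic. If $D(\rho)\to(1-\gamma)\alpha$, then $\frac1n\sum_i\|\rho_i\|\to1$.*

*Proof.* Below $\alpha_c$, convexity gives $\varphi(\beta_j)\le-c\beta_j$ with $c>0$. In either case, Eqs. (11) and (12) force

$$\mathbb E\operatorname{tr}K\to0,\qquad\mathbb E\,\mathrm{KL}(L^Z\|\bar L_u)\to0,\qquad\frac1n\sum_i\mathbb E\,b_i\ln b_i\to1-\gamma.$$

By Pinsker's inequality, $\mathbb E\|L^Z-L_u\|_1\to0$. The numbers of points have bounded second moments, so $\frac1n\sum_i\mathbb E|b_i-r_u(i)|\to0$. Both $b_i$ and $r_u(i)$ are bounded in $L^2$. Hence $\frac1n\sum_i\mathbb E\,r_u(i)\ln r_u(i)\to1-\gamma$. But $\mathbb E\,r_u(i)\ln r_u(i)=\ln N-S_0(N)-S_F[\rho_i]$. The mean subentropy thus tends to zero, and Eq. (14) gives the claim. ∎

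An error of size $o(N)$ cannot decide an exact inequality such as Eq. (4). To remove it we single out one particle $i$ of a pure state, and let $\omega=(\mathcal A,(X_j)_{j\ne i})$. Given $\omega$, particle $i$ is in a pure state, which we call its *conditional vector*. Call $u_a$ *vacant* if $X_j\ne a$ for all $j\ne i$, and let $\mathcal W$ be the span of the vacant vectors.

The conditional vector is determined by the other outcomes and the non-vacant basis vectors. Given these data, the vacant vectors form a Haar basis of $\mathcal W$. We write $w_a=\langle u_a|w\rangle$. The following estimates are proved in the appendix.

**Lemma 5.** *Let $\chi$ be a pure state of $2\le n\le\alpha_0N$ particles, with conditional vector $w$. Assume that $\alpha_0<1$, or that $\chi$ is symmetric in the particles other than $i$. Then the following hold for large $N$, with $c,C>0$ depending only on $\alpha_0$.*

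*(a) $\mathbb E\ln_+^2(N|w_{X_i}|^2)\le C$.*

*(b) If particle $i$ is supported on $v^\perp$ for a unit vector $v$, then the projection $w''$ of $w$ on $\mathcal W\cap v^\perp$ satisfies $\mathbb E\|w''\|^2\ge c$.*

It suffices to prove strict inequality in Eq. (4) for pure non-product states. Concavity then gives Eq. (4) in general. In the case of equality, all pure components are products with the same outcome distribution in almost every basis, so they coincide.

Suppose then that, for a sequence $N\to\infty$, there is a pure non-product state $\psi$ of $n\le\alpha_0N$ particles with $S[\psi]\le nS_0(N)$. In case (b) all states are understood to be bosonic. For each $N$ choose $n$ minimal, and pass to a subsequence with $n/N\to\alpha$. By minimality, no marginal $\rho_i$ of $\psi$ is pure.

Let $Y$ be the outcome of any measurement of particle $i$ that is chosen independently of $\mathcal A$. Given $Y$, the other $n-1$ particles obey Eq. (4), by minimality. As in the additivity argument of [5], it follows that $H((X_j)_{j\ne i}|\mathcal A)\ge(n-1)S_0(N)+I(Y;\omega)$. Hence

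$$H(X_i|\omega)+I(Y;\omega)\le S_0(N).\tag{15}$$

Take for $Y$ an independent Haar basis together with its outcome. Particle $i$ is pure given $\omega$, so Eq. (1) gives $I(Y;\omega)=S_F[\rho_i]$. Thus

$$H(X_i|\omega)\le S_0(N)-S_F[\rho_i].\tag{16}$$

*The first stage is to find a particle that is almost pure.* Let $s$ be the conditional vector of particle $i$ in $\psi$. Put $\xi=N|s_b|^2$, where $b$ is a uniformly random label. Then $H(X_i|\omega)=\ln N-\mathbb E\,\xi\ln\xi$, and Lemma 5(a) says that $\mathbb E\,\xi\ln_+^2\xi\le C$. We show that, for a suitable $i$, the law of $\xi$ tends to the unit exponential law. This gives $H(X_i|\omega)=S_0(N)+o(1)$, and then $\|\rho_i\|\to1$ by Eqs. (14) and (16).

If $\alpha=0$, any $i$ will do. The mean weight of $s$ outside $\mathcal W$ is at most $\sum_{j\ne i}\Pr(X_j=X_i)\le2n/N$. Also $\dim\mathcal W=N-o(N)$, and the basis of $\mathcal W$ is Haar random.

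If $\alpha>0$, Eq. (7) gives $\frac1N\sum_a\mathbb E\,D(\psi^{(a)})\ge(1-\gamma)\alpha-o(1)$. Compare this with the upper bounds on the individual terms used above. It follows that $\mathbb E\,D(\psi^{(a)})\to(1-\gamma)\alpha$ for some $a=o(N)$. By Eq. (13), the convergence also holds in probability. Corollary 4 then provides an $i$ with

$$\mathbb E\big[1_{X_i>a}\,\|\rho_i^{(a)}\|\big]\to1,$$

where $\rho_i^{(a)}$ is the marginal of $\psi^{(a)}$.

Let $v\perp u_1,\dots,u_a$ be the top eigenvector of this marginal. It is a function of $u_1,\dots,u_a$ and of the sets of *other* particles found in them; where it is undefined, choose any such unit vector. Given these data the remaining basis is Haar random, so $N|v_b|^2$ is asymptotically exponential. The displayed expectation equals $\mathbb E|\langle v|s\rangle|^2$. Hence $\xi$ has the same limit law.

*The second stage is to show that an almost pure particle violates Eq. (16).* From now on $v$ denotes the top eigenvector of $\rho_i$, with eigenvalue $1-\epsilon$, where $0<\epsilon\to0$. Choose the phase of $s$ so that

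$$s=\sqrt{1-t}\,v+\sqrt t\,w,\qquad w\perp v,\quad\|w\|=1.$$

Let $\chi$ be the normalized component of $\psi$ in which particle $i$ lies in $v^\perp$. Write $\tilde{\mathbb E}$ for expectations in $\chi$. In that state the law of $\omega$ is reweighted by $t/\epsilon$, and the conditional vector is $w$. Moreover $|v_{X_i}|^2$ has density $N(1-x)^{N-1}$, so $-\tilde{\mathbb E}\ln|v_{X_i}|^2=S_0(N)+1$. Since $\mathbb E[\,|s\rangle\langle s|\,|\,\mathcal A]=\rho_i$, we obtain

$$H(X_i|\omega)=S_0(N)+\epsilon-\mathbb E\,\Delta,\qquad\Delta=\sum_a|s_a|^2\ln\frac{|s_a|^2}{|v_a|^2}.\tag{17}$$

Write $w_a/v_a=\varrho_ae^{i\vartheta_a}$. We claim that

$$\Delta\le t\sum_a|w_a|^2\big[1+\cos2\vartheta_a+Ct+C\ln(1+\sqrt t\,\varrho_a)\big].\tag{18}$$

For $t\le\frac12$, use the elementary bound

$$|1+\zeta|^2\ln|1+\zeta|^2-|1+\zeta|^2+1\le2(\operatorname{Re}\zeta)^2+C|\zeta|^2\ln(1+|\zeta|)$$

with $\zeta=\sqrt{t/(1-t)}\,w_a/v_a$. Multiply by $(1-t)|v_a|^2$ and sum over $a$. The left side becomes $\Delta-t-\ln(1-t)\ge\Delta$. For $t>\frac12$, the bound $|s_a|^2\le|v_a|^2+|w_a|^2$ gives $\Delta\le1+\sum_a|w_a|^2\ln(1+\varrho_a^2)$, which also implies Eq. (18).

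With $\varrho$ and $\vartheta$ evaluated at $a=X_i$, Eqs. (17) and (18) give

$$H(X_i|\omega)\ge S_0(N)-\epsilon\,\tilde{\mathbb E}\big[\cos2\vartheta+Ct+C\ln(1+\sqrt t\,\varrho)\big].\tag{19}$$

By Lemma 5(a) and the density of $|v_{X_i}|^2$, we have $\tilde{\mathbb E}\ln^2(1+\varrho)\le C$. In particular $H(X_i|\omega)\ge S_0(N)-C\epsilon$.

Now use Eq. (15), with $Y$ the test of whether particle $i$ is in $v$. It gives

$$\epsilon\,\tilde{\mathbb E}\ln(t/\epsilon)=\mathbb E\,t\ln(t/\epsilon)\le I(Y;\omega)\le C\epsilon.$$

The negative part of $\ln(t/\epsilon)$ has mean at most $1/e$ in the state $\chi$. So $t\to0$ in probability in that state. By uniform integrability, the last two terms in the bracket of Eq. (19) have mean $o(1)$.

It remains to average $|w_a|^2\cos2\vartheta_a=\operatorname{Re}(w_a^2\bar v_a/v_a)$. The law of the vacant vectors is invariant under a phase rotation of $\mathcal W\cap v^\perp$. Averaging over this rotation removes every term that contains $w''$. Lemma 5(b) therefore gives

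$$\tilde{\mathbb E}\cos2\vartheta\le1-\tilde{\mathbb E}\|w''\|^2\le1-c.$$

Thus $H(X_i|\omega)\ge S_0(N)-(1-c+o(1))\epsilon$. But Eqs. (14) and (16) give $H(X_i|\omega)\le S_0(N)-(1-o(1))\epsilon$. This contradiction proves Theorem 2.

The argument does not say how large $N$ must be, and it does not cover $n/N\to\infty$. We conjecture that complete determinants are exactly optimal, so that $S_0(N,kN)=k\ln N!$ for all $k$ and $N$. For $N=2$ this follows from [7]. The analogous statement for the number of nonzero amplitudes of a singlet is known [12]. For the entropy, Theorem 1 proves it only up to $o(N)$ at fixed $k$.

**Summary:** We have determined the minimum uncertainty entropy of $n$ particles that share one random basis, for many levels and bounded filling $n/N$. At fillings bounded below $\alpha_c$, and for large $N$, it is exactly additive and every entangled state does strictly worse. Above $\alpha_c$, antisymmetry lowers it by $NG(\alpha)+o(N)$. At integer filling, the entropy per particle lies one nat below $\ln N$ in the limit, compared with $1-\gamma$ for an isolated particle. Bosons have no such transition at any finite filling.

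**Appendix:** We prove Eq. (11), Proposition 3 and Lemma 5. Gaussian vectors are standard complex ones. We use Schur–Weyl duality and two standard facts [13]. The content of a box in a Young diagram is its column index minus its row index. The sum of all transpositions acts on an isotypic component as the sum of the contents. The eigenvalues of a Jucys–Murphy element $J_l=\sum_{j<l}(jl)$ are contents of boxes.

*From correlations to entropy.* By Eqs. (9) and (10), $r^Z(A)\le\prod_{i\in A}(b_i+f_i)$. Property (i) and Hölder's inequality give $\mathbb E\,r^Z(A)\le k!$, as in Eq. (5). For both processes it follows that $\mathbb E(1+x)^{|T|}\le\sum_k(xn/N)^k$. So $\mathbb E\,e^{2c|T|}\le C$ for some $c>0$.

For any $\eta>0$ there is a polynomial $P(m)=\sum_jc_j\binom mj$ with $|P(m)-1_{m=0}|\le\eta e^{cm}$ for all integers $m\ge0$. This follows from the Hahn–Banach theorem, since an exponentially decaying sequence with vanishing moments is zero. For any process,

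$$\sum_jc_j\int_{|B|=j}r(A,B)\,d\mu(B)=\int L(A,B)P(|B|)\,d\mu(B).$$

For each of our two processes, the right side differs from $L(A)$ by at most $C_k\eta$ in mean $L^1$ norm on $k$-tuples. Property (ii) and the tail bound on $|T|$ now give $\mathbb E\|L_u-\bar L_u\|_1\to0$.

Let $\Phi(L)=L\ln(L/\Pi)-L+\Pi\ge0$. The functions $\Phi(L_u)$ are uniformly integrable. For bounded $k$ this follows from Eq. (5). For the tail use $L\ln_+L\le L\ln(2k)!+L^2/(2k)!$. Since $\Phi(L_u)-\Phi(\bar L_u)\to0$ in measure, $D(\rho)\le\mathbb E\,\mathrm{KL}(\bar L_u\|\Pi)+o(1)$. This is Eq. (11).

*Exchanges that can be neglected.* Let the one-particle space be $M\oplus\mathcal K$, and let $P$ project on $\mathcal K$. Suppose that a unit vector $\psi$ contains only irreducible representations of $U(\mathcal K)$ whose diagrams have rows of length at most $\ell$. For a set $I$ of particles and $l\notin I$, we claim

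$$\Big\|\sum_{j\in I}(jl)P_j(1-P_l)\psi\Big\|^2\le n(\ell+1)\dim M.\tag{20}$$

By the Littlewood–Richardson rule, the representations carried by $I$ alone obey the same bound on rows. Suppose first that particle $l$ is in a basis state $e\in M$. The left side of Eq. (20) is then the expectation of $\sum_bE_{be}E_{eb}$, where $E_{eb}=\sum_{j\in I}|e\rangle\langle b|_j$ and $b$ runs over a basis of $\mathcal K$. This operator is the number of $\mathcal K$-particles plus the sum of all exchanges between a $\mathcal K$-particle and an $e$-particle.

Decompose under $U(\mathbb Ce\oplus\mathcal K)\supset U(\mathcal K)$, with diagrams $\lambda\supset\nu$. Here $\lambda/\nu$ is a horizontal strip of $m$ boxes, and $m$ counts the $e$-particles. The sum of exchanges equals the total content of the strip minus $\binom m2$. The boxes lie in distinct columns, of index at most $\nu_1+m$, so this is at most $m\nu_1\le n\ell$. Summing over a basis of $M$ by Cauchy–Schwarz gives Eq. (20).

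If the columns also have length at most $\ell'$, the eigenvalues of the Jucys–Murphy elements give

$$\Big\|\sum_{j\in I}(jl)P_jP_l\psi\Big\|\le\max(\ell,\ell').\tag{21}$$

We use these bounds as follows. Let $A$ be a random $k$-tuple of distinct particles. Let $O=\pi\,(x_1\otimes\dots\otimes x_k)$ act on $A$, where $\pi\in S_k$ and each $x_s$ is either $P$ or a contraction on $M$. Suppose that $\pi$ moves the content of slot $l$ to a different slot $j$ with $x_j=P$. Then $\pi=\pi'(jl)$, where $\pi'$ fixes $j$.

Fix the particles in all slots except $j$. The sum of $|\langle\psi|O|\psi\rangle|$ over the particle in slot $j$ is a sum with coefficients of modulus one. Splitting their real and imaginary parts bounds it by four times the largest norm in Eq. (20) or Eq. (21), applied to $\bigotimes_{s\ne j}x_s\,\psi$. So $\mathbb E_A|\langle\psi|O|\psi\rangle|$ is at most

$$C_k\sqrt{(\ell+1)\dim M/n}\ \ \text{ if }x_l\ne P,\qquad C_k\max(\ell,\ell')/n\ \ \text{ if }x_l=P.\tag{22}$$

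*Proof of Proposition 3.* Fix $\delta,\varepsilon>0$. We construct $Z$ so that the upper limit in (ii) is at most $C_k\delta^{1/8}+C_{k,\delta}\sqrt\varepsilon$. A diagonal choice of the parameters then finishes the proof.

Tuples with repetitions have measure $O(1/N)$, so let $A$ be a random $k$-tuple of distinct particles. Write $u=g/|g|$ with $g$ Gaussian. We may replace $r_u(A)$ by $\hat r(A)=\langle g^{\otimes k}|\rho_A|g^{\otimes k}\rangle$, with mean error $o(1)$.

*Step 1: each particle sees only a bounded part of $g$.* Let $Q_0$ be the spectral projector of $\frac1n\sum_i\rho_i$ above $\delta^2$. Let $Q_i'$ be the spectral projector of $(1-Q_0)\rho_i(1-Q_0)$ above $\delta$, and put $Q_i=Q_0+Q_i'$. Then

$$\operatorname{rank}Q_i\le d_0=\lceil\delta^{-2}+\delta^{-1}\rceil,\qquad\frac1n\sum_iQ_i'\le\delta,\qquad\|(1-Q_i)\rho_i(1-Q_i)\|\le\delta.\tag{23}$$

The last bound extends to a random set $B\ni i$ of any fixed size at most $k$:

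$$\mathbb E_B\|(1-Q_i)\rho_B(1-Q_i)\|\le4\sqrt\delta+o(1).\tag{24}$$

To see this, purify $\rho$ to $\Psi$, and put $\Psi'=(1-Q_i)\Psi$. Take $m=\lfloor(n-1)/k\rfloor$ random choices $B_s$ that meet only in $i$, and unit vectors $\phi_s$ on $B_s$. Split the Schmidt decomposition of $\phi_s$, between $i$ and the rest, into a part $\phi_s'$ with weights above $\sqrt\delta$ and a remainder $\phi''_s$.

The first part has rank at most $\delta^{-1/2}$, so $\|\langle\phi'_s|\Psi'\rangle\|^2\le\sqrt\delta$. The partial inner products $\Theta_s=\langle\phi_s''|$ satisfy $\|\Theta_s\Theta_t^\dagger\|\le\sqrt\delta$ for $s\ne t$. Hence $\sum_s\|\Theta_s\Psi'\|^2\le1+m\sqrt\delta$. Together these give Eq. (24).

Let $\kappa$ be an independent copy of $g$, and put $g_i=Q_ig+(1-Q_i)\kappa$. We compare $\hat r(A)$ with

$$r'(A)=\mathbb E_\kappa\Big\langle\bigotimes_{i\in A}g_i\Big|\rho_A\Big|\bigotimes_{i\in A}g_i\Big\rangle.$$

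Expand both in Wick-ordered monomials of $g$. The terms are indexed by partial matchings of the row and column indices of $\rho_A$. The $L^2$ norm of a term is at most $k!$ times the Hilbert–Schmidt norm of its coefficient matrix. In passing from $\hat r$ to $r'$, an unmatched index $i$ acquires a factor $Q_i$. A matched pair acquires the contraction $C_{ij}=\mathbb E|g_i\rangle\langle g_j|$. Make these changes one at a time.

For a matched pair we have $C_{ii}=1$ and $1-C_{ij}=Q_i'(1-Q_j)+(1-Q_i)Q_j'$. The coefficient changes in trace norm by at most

$$\|Q_i'(1-Q_j)\rho_j^{1/2}\|_2+\|\rho_i^{1/2}(1-Q_i)Q_j'\|_2.$$

By Eq. (23), the mean of this is at most $2\sqrt\delta+o(1)$.

For an unmatched index $i$, the change $\Gamma$ has trace norm at most one. Its operator norm is at most $\|(1-Q_i)\rho_B(1-Q_i)\|^{1/2}$, where $B$ is the set of unmatched indices on the same side as $i$. Now use $\|\Gamma\|_2^2\le\|\Gamma\|_1\|\Gamma\|$ and Eq. (24). Altogether $\mathbb E|\hat r(A)-r'(A)|\le C_k\delta^{1/8}+o(1)$.

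*Step 2: long rows.* Identify the range of $Q_i$ with a subspace of $\mathbb C^{d_0}$. Embed particle $i$ in $\mathbb C^{d_0}\oplus\mathbb C^N$ by $\phi\mapsto Q_i\phi\oplus(1-Q_i)\phi$. Complete $Q_ig$ to a Gaussian vector $h_i\in\mathbb C^{d_0}$ by adding independent entries. Then $r'(A)$ is the expectation, in the embedded state, of

$$O_A=\mathbb E_\kappa\bigotimes_{i\in A}|h_i\oplus\kappa\rangle\langle h_i\oplus\kappa|.$$

All these operators commute with $U(N)$, acting on the second summand of every particle. We may therefore replace the state by a mixture of highest weight vectors. Treat each component separately, and let $\lambda$ be its diagram.

Since $\sum_j\lambda_j\le n$ and the harmonic series diverges, there is a $p\ge1$, bounded in terms of $\delta$ and $\varepsilon$, such that $(d_0+p)\lambda_{p+1}\le\varepsilon n$. Split $\mathbb C^N=\mathbb C^p\oplus\mathcal K$, and put $M=\mathbb C^{d_0}\oplus\mathbb C^p$. Under $U(\mathcal K)$ our vector has the diagram $\nu=(\lambda_{p+1},\lambda_{p+2},\dots)$.

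By Wick's formula, $O_A$ is a sum of monomials in the $h_i,\bar h_i$ times operators $\pi\,(x_1\otimes\dots\otimes x_k)$. Each $x_s$ is a matrix unit of $\mathbb C^{d_0}$, the projector on $\mathbb C^p$, or the projector $P$ on $\mathcal K$. The number of terms depends only on $k$ and $d_0$. By Eq. (22), the terms in which $\pi$ does not preserve the set of $P$-slots contribute at most $C_{k,\delta}\sqrt\varepsilon+o(1)$ in mean. The remaining terms add up to

$$\sum_{B\subset A}O^M_{A\setminus B}\otimes\sum_{\pi\in S_B}\pi P^{\otimes B}.\tag{25}$$

Here $O^M$ is defined like $O$, with a Gaussian vector $\kappa_0\in\mathbb C^p$ in place of $\kappa$.

*Step 3: long columns.* Measure which particles lie in $\mathcal K$. This does not change the expectation of (25). On these particles (25) acts only through permutations, that is, on the Specht module $S^\nu$. Let $\nu^t$ be the transposed diagram, so that $S^{\nu^t}\cong\operatorname{sgn}\otimes S^\nu$. Replace $\mathcal K$ by a new space $\mathcal L=\mathbb C^n$, and realize $S^{\nu^t}$ by the highest weight vectors of weight $\nu^t$. The expectation is unchanged, provided that $\pi$ in (25) is replaced by $\operatorname{sgn}(\pi)\pi$.

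The rows of $\nu^t$ have length at most $N$, and its columns at most $\varepsilon n$. As before, choose a bounded $q$ with $(d_0+p+q)\nu^t_{q+1}\le\varepsilon n$. Split $\mathcal L=\mathbb C^q\oplus\mathcal K_0$, and let $P_0$ project on $\mathcal K_0$. Both parts of Eq. (22) now apply. So, with an error of the same order, we may drop all permutations that move a $P_0$-slot. The observable becomes

$$\sum_{A=A'\sqcup B\sqcup B_0}O^M_{A'}\otimes\Big(\sum_{\pi\in S_B}\operatorname{sgn}(\pi)\,\pi\big|_{(\mathbb C^q)^{\otimes B}}\Big)\otimes P_0^{\otimes B_0}.\tag{26}$$

*Step 4: product states.* In (26) we may dephase the three summands at each site, and replace $\mathcal K_0$ by a single level. The local dimension is then bounded. In bounded dimension, any state agrees on a random $k$-tuple with a mixture of product states, up to mean trace distance $o(1)$. We recall the argument of Brandão and Harrow [14].

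Apply a fixed informationally complete measurement to $t$ random sites, with $t$ uniform in $\{0,\dots,\lfloor\sqrt n\rfloor\}$. Let $H_t$ be the mean conditional entropy of the outcome at one more random site. It is bounded and decreasing in $t$. For $k$ more sites, the mean relative entropy between the joint conditional law and the product of its marginals is $\sum_{s<k}(H_t-H_{t+s})$. Its average over $t$ is $O(n^{-1/2})$. Pinsker's inequality and informational completeness give the claim, since $A$ misses the measured sites with probability $1-o(1)$.

Let $z$ label the resulting product states $\bigotimes_i(\sigma_i\oplus F_i\oplus b_i^0)$, over all components. It is independent of the Gaussian vectors. Define

$$b_i=\langle h_i\oplus\kappa_0|\sigma_i|h_i\oplus\kappa_0\rangle+b_i^0.$$

Since $\operatorname{tr}\sigma_i+b_i^0=1-f_i$, property (i) holds. By Eqs. (9) and (10), the expectation of (26) in this product state is $\mathbb E_{\kappa_0}r^Z(A)$. Averaging over $z$ and conditioning on $u$ gives the required estimate in (ii).

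It remains to arrange $K\le1$. In the state of Step 3, any unit vector $e\in\mathbb C^q$ is occupied by at most $\nu_1^t\le N$ particles. Hence $\limsup\mathbb E\langle e|K|e\rangle^k\le1$ for every $k$. As $q$ is bounded, a finite net gives $\|K\|\le1+o(1)$ in probability. Divide all the $F_i$ by $\max(1,\|K\|)$, and add the lost trace to $b_i^0$. This changes $r^Z(A)$ by $o(1)$ in mean.

Finally, for a bosonic state we use the same embedding for all particles. Then $\lambda$ has at most one row, $\nu$ is empty, and $F=0$. ∎

*Proof of Lemma 5.* We have $\dim\mathcal W\ge cN$, except with probability at most $e^{-cN}$. For $\alpha_0<1$ this is obvious. In the symmetric case, Schur's lemma makes all occupation patterns of the other particles equally likely. So $\dim\mathcal W$ is hypergeometric with mean $N(N-1)/(N+n-2)$, and Hoeffding's inequality applies.

(a) By symmetry of the labels, we must bound $\mathbb E\,\xi\ln_+^2\xi$ for $\xi=N|w_1|^2$. Condition on the other outcomes and on the non-vacant vectors other than $u_1$. Let $d\ge\max(1,\dim\mathcal W)$ be the dimension of the orthogonal complement of those vectors. Let $m$ be the number of other particles with outcome $1$. On the unit sphere of the complement, for a suitable vector $\phi$ of $m+1$ particles, put

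$$y_0(u)=\|\langle u^{\otimes m}|\phi\rangle\|^2,\qquad y_1(u)=d\,|\langle u^{\otimes(m+1)}|\phi\rangle|^2.$$

The conditional density of $u_1$, relative to the uniform measure, is $y_0$, and $\xi=(N/d)\,y_1/y_0$. The formula for the moments of a Haar vector gives

$$\int y_1\le m+1,\qquad\int y_1^2\le4^{m+1}(m+1)^2.$$

The Carbery–Wright inequality [15] states that a nonzero real polynomial $f$ of degree $l\ge1$ in Gaussian variables satisfies $\Pr(|f|\le x\,\mathbb E|f|)\le Cl\,x^{1/l}$. Apply it to $|g|^{2m}y_0(g/|g|)$; for $m=0$ we simply have $y_0=1$. Apply Markov's inequality to $|g|^{2m}$ and to $y_1$. Under the uniform measure this gives

$$\Pr\big(\ln(y_1/y_0)>x\big)\le C(m+1)\,e^{-x/(C(m+1))}.$$

Split the integral at $x=C'(m+1)^2$, and use Cauchy–Schwarz on the tail. We get $\int y_1\ln_+^2(y_1/y_0)\le C(m+1)^5$. The conditional mean of $\xi\ln_+^2\xi$ is thus at most $C(N/d)^2(m+1)^5$. All moments of $m$ are bounded by Eq. (5), and those of $N/d$ by the estimate on $\dim\mathcal W$. This proves (a).

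(b) Let $P_u=|u\rangle\langle u|$. In dimension $d$, Schur's lemma and the hook-content formula give

$$\mathbb E(1-P_u)^{\otimes m}=\prod_{l\le m}\frac{d-1+J_l}{d+J_l}.$$

Subtracting the same identity for $m+1$, and using $J_{m+1}\le m$, we get

$$\mathbb E\big[(1-P_u)^{\otimes m}\otimes P_u\big]\ge\frac1{d+m}\,\mathbb E(1-P_u)^{\otimes m}\otimes1.$$

The last expectation is at least $1-m/d$. On the symmetric subspace it equals $(d-1)/(d+m-1)$.

Let $\Omega_u=\bigotimes_{j\ne i}(1-P_u)$, and let $u'$ be Haar random in $v^\perp$. Apply the inequality with $d=N-1$, separately for each choice of the set of particles that are in the state $v$. It gives $N\,\mathbb E\|\Omega_{u'}\langle u'|_i\chi\|^2\ge c_0>0$.

Up to a phase, a Haar vector of $\mathbb C^N$ is $u=\sqrt{1-x}\,u'+\sqrt x\,v$, with $x$ independent of $u'$. Here $\langle u|_i\chi=\sqrt{1-x}\,\langle u'|_i\chi$. The principal angles between the ranges give $\|\Omega_u-\Omega_{u'}\|^2=1-(1-x)^{n-1}\le nx$. So, for small fixed $\eta$ and all $x\le\eta/N$, we have $N\,\mathbb E_{u'}\|\Omega_u\langle u|_i\chi\|^2\ge c_0/2$.

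Let $\Theta$ project on those vacant $u_a$ for which $N|v_a|^2\le\eta$. Since $\Pr(x\le\eta/N)\ge\eta/2$ for large $N$, we obtain $\mathbb E\|\Theta w\|^2\ge c_0\eta/4$.

On the other hand, let $v'$ be the projection of $v$ on $\mathcal W$. Then $\mathcal W$ is the orthogonal sum of $\mathbb Cv'$ and $\mathcal W\cap v^\perp$, so

$$\|\Theta w\|^2\le2\|w''\|^2+2\min\big(1,\|\Theta v\|^2/\|v'\|^2\big).$$

The empirical distribution of the numbers $N|v_a|^2$ tends in probability to the exponential law. Hence, with probability $1-o(1)$, we have $\|\Theta v\|^2\le\eta^2$. Since $\dim\mathcal W\ge cN$, we also have $\|v'\|^2\ge c_1$, where $c_1>0$ does not depend on $\eta$. Therefore

$$2\,\mathbb E\|w''\|^2\ge c_0\eta/4-2\eta^2/c_1-o(1).$$

A small enough $\eta$ proves (b). ∎
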